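# The Critical Window for Exact Label Recovery in Incomplete Binary Latent Class Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent class analysis groups the respondents of a survey or test, often from records with many missing answers. Wang, Li and Xu showed that all $n$ labels can be recovered when the observed Chernoff information exceeds $\log n$ by a fixed factor, provided that the number of items $J$ is of order $n$ and the items are observed at comparable rates. We replace this first-order statement by a necessary and sufficient condition. It allows arbitrary unknown observation probabilities and every $J=O(n\log n)$, and it extends to $J\le n^{1+o(1)}$ under a signal condition. The condition is $\mathcal C_*-\log n+\frac12\log\log n\to\infty$, where $\mathcal C_*$ is the Chernoff information less an explicit cost of learning the item parameters. Inside the critical window we determine the optimal probability of exact recovery and attain it in polynomial time. The lower bounds hold for each individual parameter array, against every estimator that ignores the order of the items.

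**Keywords:** Latent class analysis; Missing data; Exact recovery; Critical window; Empirical Bayes

## 1 Introduction

In a large assessment, each subject answers a small part of an item bank, and each item may receive few answers. The first kind of scarcity makes subjects hard to classify. The second makes item parameters hard to learn. We ask how the two combine to determine the probability that every subject is classified correctly.

For complete binary responses, Lyu and Gu (2026) obtain an optimal error exponent from spectral clustering and one likelihood step. Wang, Li and Xu (2026) treat item-specific missingness completely at random (MCAR). With $J\asymp n$ and comparable observation probabilities, their Theorem 3 locates the threshold at observed Chernoff information $(1+o(1))\log n$. Their simulations show a sizeable cost of estimating the profiles, and they propose a second-order analysis as an open problem.

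The closest second-order result is due to Xie and Huo (2026). For Gaussian observations of dimension $O(n)$, they find the minimax probability of exact recovery in the critical window, including a constant-factor price of learning. A $\frac12\log\log n$ correction appears earlier in the planted bisection model (Mossel, Neeman and Sly 2016). In Gaussian mixtures, learning changes even the first-order threshold at dimension $n\log n$ (Chen and Yang 2021; Ndaoud 2022), and Even (2026) gives rates with missing entries. For bipartite block models, which have finitely many item types and complete data, Zhou and Amini (2020) obtain optimal exponents when the item types can be estimated. Ndaoud, Sigalla and Tsybakov (2022) and Braun and Tyagi (2023) treat much wider matrices up to constant factors.

Our approach draws on compound decision theory. Even when an item's parameters cannot be estimated, their posterior mean under the empirical distribution of the item bank can be (Robbins 1951). We estimate it by pooling items with similar counts, an idea going back to Good (1953). We compare the result with all permutation-invariant procedures, as Greenshtein and Ritov (2009) and Orlitsky and Suresh (2015) do for estimation. Here the comparison must be accurate to a factor $1+o(1)$ on events of probability $1/n$.

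The main theorem improves that of Wang, Li and Xu in three ways. It closes the gap around $\log n$ and gives the optimal success probability inside the window. It removes the comparability of the observation probabilities. It also covers item banks so large that the oracle threshold is false.

Section 2 defines the information and the estimator. Section 3 contains the recovery theorems, Section 4 gives explicit forms, and Section 5 discusses their scope. Appendices A–C contain the remaining proofs.

## 2 Model, information, and estimator

### 2.1 Item-specific MCAR latent class model

There are $n$ subjects with fixed labels $z_i\in\{1,\dots,K\}$, where $K\ge2$ is fixed. Class $k$ has $n_k=\alpha_kn$ members. Let $X_{ij}\sim\operatorname{Ber}(\theta_{z_ij})$ and $\Omega_{ij}\sim\operatorname{Ber}(\pi_j)$ for $j\le J$. We observe $\Omega_{ij}$ and $V_{ij}=\Omega_{ij}X_{ij}$. Write $\theta_{kj}=\rho q_{kj}$, with $\rho\le1$ after rescaling, and put
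$$
\lambda_j=\pi_j\rho,\qquad \omega_j=\lambda_j\min(1,n\lambda_j),\qquad D=\sum_j\omega_j,\qquad \bar D=\sum_j\lambda_j .
$$

- **A1.** The $\alpha_k$ are bounded away from zero.
- **A2.** All $X_{ij}$ and $\Omega_{ij}$ are independent. The $\pi_j\in(0,1]$ are arbitrary.
- **A3.** $q_-\le q_{kj}\le q_+$ and $\rho q_+\le1-\epsilon_0$, for fixed $q_-,q_+,\epsilon_0>0$.
- **A4.** $\sum_j\omega_j(q_{kj}-q_{\ell j})^2\ge d_0D$ for all $k\ne\ell$ and a fixed $d_0>0$.
- **A5.** $J\le n^{1+o(1)}$. In addition, either $J=O(n\log n)$, or $D\ge a\log n$ for a fixed $a>0$.

For comparable $\pi_j$, A4 is the separation condition of Wang, Li and Xu, so their setting satisfies A1–A5. By Cauchy–Schwarz,
$$
\bar D\le D+\sqrt{JD/n}.\tag{1}
$$
The letters $c,C$ denote positive constants independent of $n$, and $|\cdot|$ is the maximum norm. The loss $\operatorname{err}$ is the fraction of wrong labels, minimized over renamings of the classes.

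### 2.2 Learnable information

Fix a subject $i$. Let $Y_j^{(i)}$ be the observed column $j$ without row $i$, and let $P_j$ be its law. The *leave-one-out profiles* are
$$
\bar\theta^{(i)}_{kj}=\frac{\sum_{j'}\pi_{j'}\theta_{kj'}P_{j'}(Y_j^{(i)})}{\sum_{j'}\pi_{j'}P_{j'}(Y_j^{(i)})}.
$$
They are posterior means when an item is drawn from the bank with probability proportional to $\pi_j$. All posterior means of item parameters below use this prior. We write $\langle g\rangle=\sum_j\pi_jEg_j$.

For $u\in[0,1]$, let $\phi_u(x,y)=1-x^{1-u}y^u-(1-x)^{1-u}(1-y)^u$. Taking any subject $i$ in class $k$, define
$$
\begin{aligned}
C^{\rm obs}_{k\ell}(u)&=-\sum_j\log\{1-\pi_j\phi_u(\theta_{kj},\theta_{\ell j})\},\\
\Delta_{k\ell}(u)&=\big\langle\phi_u(\theta_k,\theta_\ell)-\phi_u(\bar\theta^{(i)}_k,\bar\theta^{(i)}_\ell)\big\rangle,\\
\mathcal C_{k\ell}(u)&=C^{\rm obs}_{k\ell}(u)-\Delta_{k\ell}(u).
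\end{aligned}
$$
Omitting $u$ means maximizing over $u$, and a star means then minimizing over $k\neq\ell$. Thus $C_*^{\rm obs}$ is the observed Chernoff information. We call $\Delta_{k\ell}$ the *learning cost* and $\mathcal C_*$ the *learnable information*.

**Proposition 1 (size of the learning cost).** Assume A1–A4, and put $Q_{k\ell}=\langle(\bar\theta^{(i)}_k-\bar\theta^{(i)}_\ell)^2\rangle/\rho$. Then
$$
0\le\Delta_{k\ell}(u)\le CJ/n,\qquad cD\le Q_{k\ell}\le C\,\mathcal C_{k\ell},\qquad \mathcal C_{k\ell}\le C\bar D .
$$

For a profile array $g$, let
$$
L_{ik}(g)=\sum_j\Omega_{ij}\{X_{ij}\log g_{kj}+(1-X_{ij})\log(1-g_{kj})\}.
$$
The *reference rule* assigns subject $i$ to the class maximizing
$$
L_{ik}(\bar\theta^{(i)})+\log\alpha_k+\delta\zeta_{ik},\qquad\delta=1/\log n.\tag{2}
$$
The $\zeta_{ik}$ are independent standard normal variables that break near-ties. Let $\nu_n$ be the expected number of subjects misclassified by (2). This rule uses the other labels and the item bank, so it is only a benchmark.

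### 2.3 Initial partition

Given $m$ training subjects, let $S_j$ count their ones on item $j$. Put $A_{ii'}=\sum_jV_{ij}V_{i'j}/S_j$ for $i\neq i'$, with $0/0=0$, and $A_{ii}=0$. Maximize $\operatorname{tr}(AZ)$ over positive semidefinite $Z$ with nonnegative entries, unit row sums, trace $K$, and diagonal at most $(\log\log n)/m$. An additive error of one in the objective is allowed. The relaxation is a variant of that of Peng and Wei (2007), and diagonal deletion follows Florescu and Perkins (2016).

Choose $K$ rows of the solution as centers, minimizing the sum of squared distances from all rows to their nearest center. This gives groups $G_1,\dots,G_K$. The *initial classifier* assigns a new row $(V_j)$ to the class maximizing
$$
\frac m{|G_k|}\sum_jV_j\frac{\sum_{i\in G_k}V_{ij}}{1+S_j}-\frac m{2|G_k|^2}\sum_{i,i'\in G_k}A_{ii'}.\tag{3}
$$

### 2.4 Profile estimation and likelihood refinement

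Set
$$
B=\log n+J/n,\qquad M=\big\lceil\exp\sqrt{\log n\,\log B}\,\big\rceil .
$$
Then $B=M^{o(1)}$ and $M=n^{o(1)}$. Let $\widehat\rho$ be the fraction of ones among all observed responses, rounded up to a power of $1/2$. Draw an offset $\upsilon$ uniformly from $[0,1]$.

Consider one column on a labeled set $T$ of subjects. Let $N$ count its observations, and let $N_k^1,N_k^0$ count its ones and zeros in class $k$. The column is *light* if $\sum_kN_k^1+\widehat\rho N\le M$, and *heavy* otherwise. Divide $\{0,\dots,|T|\}$ into $O(n^{3/4})$ intervals, using singletons within $n^{3/4}$ of either end and intervals of length at most $n^{1/4}$ elsewhere. The *pool* of a light column is
$$
\big(\text{the interval containing }N,\ (N_k^1)_k,\ (\lfloor M\widehat\rho N_k^0+\upsilon\rfloor)_k\big).
$$
There are at most $n^{3/4+o(1)}$ possible pools.

**Algorithm 1 (cross-fitting with pooled profiles).**

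1. Split the subjects at random into three nearly equal parts, and each part into $M$ nearly equal folds.
2. Train an initial classifier on each part and apply it to the other two. Rename the classes of classifiers 2 and 3 to maximize agreement with classifier 1 on parts 3 and 2, respectively.
3. If $\sum_{i,j}V_{ij}>nB^2$, return these initial labels, choosing either available label for each subject.
4. Otherwise, do the following for each fold $F$.
   - Label each subject outside $F$ by a classifier trained neither on that subject's part nor on the part containing $F$. Let $\widehat\alpha_k$ be the resulting proportions.
   - Fix another fold $F'$, and form the pools on $T=(F\cup F')^c$.
   - For a heavy column, let $\widehat\theta_{kj}=N_k^1/(N_k^1+N_k^0)$. For a light column, let $\widehat\theta_{kj}$ be the fraction of ones among all responses given to items of its pool by subjects of $F'$ labeled $k$.
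   - Project the estimates onto $[\widehat\rho/B,\min(B\widehat\rho,1-1/B)]$. Assign each $i\in F$ to the class maximizing $L_{ik}(\widehat\theta)+\log\widehat\alpha_k+\delta\zeta_{ik}$.

Undefined quantities may be set arbitrarily. The algorithm needs only the data and $K$, and it runs in polynomial time.

## 3 Recovery theory

### 3.1 Initialization and refinement

**Theorem 1 (initialization).** Assume A1–A4 and $D\ge a\log n$. With probability tending to one, each initial classifier errs on at most $ne^{-cD}$ subjects outside its part, after a renaming determined by the data and true labels of that part.

**Theorem 2 (pooled likelihood refinement).** Assume also that $J\le n^{1+o(1)}$, $\bar D=O(B^2)$ and $ne^{-\mathcal C_*}=O(\log n)$. With probability tending to one, after one renaming of the classes, Step 4 and the reference rule misclassify exactly the same subjects.

Appendix B proves both theorems.

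### 3.2 The sharp threshold and its critical window

Let $\mathcal Z_n$ be the set of label vectors with class sizes $n_k$. Let $\mathcal Z_n^+$ contain those whose class sizes are within $n^{2/3}$ of the $n_k$. Define
$$
\operatorname{Opt}(\mathcal Z)=\sup_{\widehat z}\ \min_{z\in\mathcal Z,\ \varsigma}P_{z,\varsigma}\{\operatorname{err}=0\},
$$
where $\varsigma$ ranges over the orderings of the $J$ items. The estimator may know the entire list $(\pi_j,\theta_{1j},\dots,\theta_{Kj})_{j\le J}$, but not which column belongs to which item. If it ignores the order of the columns, its success probability does not depend on $\varsigma$. Bounds on $\operatorname{Opt}$ then apply at the given parameter array.

**Theorem 3 (exact threshold and optimal recovery probability).** Assume A1–A5, and put
$$
\tau_n=\mathcal C_*-\log n+\tfrac12\log\log n .
$$

(a) Algorithm 1 satisfies $P\{\operatorname{err}>0\}\le Ce^{-\tau_n}+o(1)$.

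(b) If $\tau_n$ is bounded above, then $\limsup\operatorname{Opt}(\mathcal Z_n)<1$. If $\tau_n\to-\infty$, then $\operatorname{Opt}(\mathcal Z_n)\to0$. This part needs only the first sentence of A5.

(c) If $\tau_n$ is bounded, then $\nu_n\asymp e^{-\tau_n}$ and
$$
\operatorname{Opt}(\mathcal Z_n^+)=e^{-\nu_n}+o(1).
$$
Algorithm 1 has success probability $e^{-\nu_n}+o(1)$, uniformly over $\mathcal Z_n^+$ and item orderings.

In particular, $\operatorname{Opt}(\mathcal Z_n)\to1$ **if and only if** $\tau_n\to\infty$. In that case we say that exact recovery is possible.

**Proof of Theorem 3.** We use Lemmas 1–5 of Appendix B and pass to subsequences freely. Write $\Lambda_{i\ell}(g)=L_{i\ell}(g)-L_{iz_i}(g)$, $\Lambda_{i\ell}=\Lambda_{i\ell}(\bar\theta^{(i)})$, and $p=e^{-\mathcal C_*}/\sqrt{1+\mathcal C_*}$. If $\tau_n$ is bounded above, Proposition 1 and (1) give $D=O(\log n)$ and $\bar D=O(B)$. If $\tau_n$ is bounded below, they give $D\ge c\log n$ under either alternative in A5.

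*Part (a).* We may assume that $\tau_n\ge0$ and that $\bar D/B^2$ has a limit in $[0,\infty]$. If the limit is positive, (1) gives $D\ge c\log^2n$, so the initial labels are exact with probability tending to one. The probability that Step 3 returns them tends to one if the limit is infinite, and to zero if the limit is zero. Whenever the limit is finite, Theorem 2 shows that Step 4 fails with probability at most $\nu_n+o(1)$. Lemma 2, averaged over the noise in (2), gives $\nu_n\le Cnp\le Ce^{-\tau_n}$.

*Part (b).* Shuffle the items uniformly. Fix the labels of $K$ anchor subjects, one in each class, and draw $z$ uniformly from $\mathcal Z_n$ subject to this constraint. The anchors remove the renaming ambiguity. If $\Pi$ is the posterior of the labels, then
$$
\operatorname{Opt}(\mathcal Z_n)\le E\max_{z'}\Pi(z')\le\Big\{E\sum_{z'}\Pi(z')^2\Big\}^{1/2}=\{E\,\Pi(z)\}^{1/2}.\tag{4}
$$

Choose $k,\ell$ with $\mathcal C_{k\ell}=\mathcal C_*$. By (7) below, $\mathcal C_{\ell k}=\mathcal C_*+o(1)$. Take $t_0$ from Lemma 2 and independent uniform variables $\upsilon_i\in[0,1]$. Call a non-anchor subject of class $k$ *ambiguous* if $\Lambda_{i\ell}\ge-t_0-\upsilon_i$, and define ambiguity in class $\ell$ symmetrically. By Lemma 2, the two counts of ambiguous subjects have means $\mu,\mu'\asymp np$. By Lemma 4, their joint factorial moment of each fixed order $(r,r')$ is $(1+o(1))\mu^r\mu'^{\,r'}$.

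Call a pair of ambiguous subjects, one from each class, *good* if exchanging their labels has likelihood ratio at least $e^{-2t_0-3}$. By Lemma 5, the expected number of ambiguous pairs that are not good is $o(n^2p^2)$.

If $\tau_n\to-\infty$, then $np\to\infty$ and both counts concentrate. The number of good pairs diverges in probability, so $\Pi(z)\to0$ in probability. If $\tau_n$ is bounded, the counts converge along subsequences to independent Poisson variables with positive means. A good pair then exists with probability bounded below, and on that event $\Pi(z)\le(1+e^{-2t_0-3})^{-1}$. Both claims follow from (4).

*Part (c).* Lemma 2 gives $\nu_n\asymp np\asymp e^{-\tau_n}$. By Lemma 4, the number of errors of the reference rule has $r$th factorial moment $\nu_n^r+o(1)$. It is therefore zero with probability $e^{-\nu_n}+o(1)$, and Theorem 2 transfers this to Algorithm 1. By (7) and the remark after Lemma 3, $\mathcal C_*$ and $\nu_n$ vary by $o(1)$ over $\mathcal Z_n^+$. They do not depend on the item ordering. This proves attainment.

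For optimality, shuffle the items, fix anchors, and draw the other labels independently with probabilities $\alpha_k$. Then $z\in\mathcal Z_n^+$ with probability tending to one. Also reveal $\zeta_i+\delta e_{z_i}$ for every $i$, where $e_k$ is a coordinate vector. Changing one non-anchor label $z_i$ to $\ell$ has posterior log odds
$$
\log\mathcal R_{i\ell}+\log(\alpha_\ell/\alpha_{z_i})+\delta(\zeta_{i\ell}-\zeta_{iz_i})-\delta^2,
$$
where $\mathcal R_{i\ell}$ is the likelihood ratio of the shuffled data. With probability tending to one, $\delta\max_{i,k}|\zeta_{ik}|\le1$. By Lemma 5 and a union bound, outside an event of probability $o(1)$, these log odds are positive whenever (2) prefers $\ell$ to $z_i$ by more than $2\delta^2$. The posterior mode is then wrong.

By (8), requiring this margin changes the expected number of errors by $O(\delta ne^{-\mathcal C_*})=o(1)$. Lemma 4 again gives a Poisson limit. Hence the Bayes success probability is at most $e^{-\nu_n}+o(1)$. ∎

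**Corollary 1 (range of the oracle criterion).** Assume A1–A4.

(i) If $J=O(n)$, exact recovery is possible if and only if
$$
C_*^{\rm obs}-\log n+\tfrac12\log\log n\to\infty.\tag{5}
$$
The conclusions of Theorem 3(b) then hold even when the item ordering is known.

(ii) If $J=o(n\log n)$, the first-order threshold is $C_*^{\rm obs}=\log n$.

(iii) If $J$ is even, $J/n\to\infty$ and $J\le n\log n$, there are parameter arrays satisfying A1–A4 and (5) for which $\operatorname{Opt}(\mathcal Z_n)\to0$.

## 4 Explicit forms

For two classes, $\nu_n$ has a closed form under a nonlattice condition.

**Corollary 2 (two classes).** In Theorem 3(c), let $K=2$. Suppose that for each compact $\mathcal T\subset\mathbb R\setminus\{0\}$ there is $c_{\mathcal T}>0$ such that
$$
\rho\big\langle1-\cos\{t(\operatorname{logit}\bar\theta_2^{(i)}-\operatorname{logit}\bar\theta_1^{(i)})\}\big\rangle\ge c_{\mathcal T}\log n\qquad(t\in\mathcal T,\ i\le n).
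$$
If $u$ maximizes $\mathcal C_{12}(\cdot)$ and $\sigma^2=-\mathcal C_{12}''(u)$, then
$$
\nu_n=(1+o(1))\,\frac{n\,\alpha_1^{1-u}\alpha_2^{u}\,e^{-\mathcal C_*}}{u(1-u)\,\sigma\sqrt{2\pi}} .
$$

The learnable information itself is explicit in the following design, where responses are informative but rarely observed.

**Corollary 3 (rarely observed items).** Let $K=2$, assume A1–A2 with $\pi_j=\pi_0$, and let $n\le J\le n^{1+o(1)}$. Fix $\varepsilon\in(0,1)$. Give half of the items the response probabilities $(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$ and the other half the reverse. For independent Poisson variables $N_\pm$ with means $d(1\pm\varepsilon)/2$, put
$$
H_\varepsilon(d)=1-E\sqrt{1-\varepsilon^2\tanh^2\{(N_+-N_-)\operatorname{artanh}\varepsilon\}} .
$$
Exact recovery is possible if and only if $J\pi_0H_\varepsilon(n\pi_0)-\log n+\frac12\log\log n\to\infty$.

Since $H_\varepsilon(d)<1-\sqrt{1-\varepsilon^2}$ for finite $d$, learning costs a fixed fraction of the oracle information at the threshold when $J\asymp n\log n$. Thus Corollary 1(ii) does not extend to that order.

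## 5 Discussion

The probability of exact recovery is governed by a leave-one-out empirical Bayes rule, and a polynomial-time estimator makes the same errors as that rule. The cost of learning is the Jensen gap $\Delta_{k\ell}$. It is bounded when $J=O(n)$, can move the threshold outside the oracle's window when $J/n\to\infty$, and can be of first order when $J\asymp n\log n$.

The results keep the regularity and separation conditions of Wang, Li and Xu, and they concern a different estimator from theirs. The tuning is asymptotic, and we make no claim about small samples. We do not treat polynomially large $J/n$ or adaptive item routing. With exactly known class sizes, we determine the threshold but not the limiting probability inside the window.

## Appendix A Information bounds

**Proof of Proposition 1.** We omit the superscript $(i)$. Since $\bar\theta_k$ is a conditional expectation, $\langle(\theta_k-\bar\theta_k)t(Y)\rangle=0$ for every function $t$. Also, $\bar\theta_k$ minimizes the risk $\langle(\theta_k-t(Y))^2\rangle$, even after restriction to an event determined by $Y$.

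On the range allowed by A3, $\phi_u$ is convex, with bounded gradient and Hessian $O(1/\rho)$. Moreover $\partial_x^2\phi_u\asymp u(1-u)/\rho$, and both $\phi_u$ and its gradient vanish on the diagonal. Hence $\phi_u(x,y)\asymp u(1-u)(x-y)^2/\rho$.

Expand $\phi_u$ around $\bar\theta$. The linear term vanishes under $\langle\cdot\rangle$, so $0\le\Delta_{k\ell}(u)\le C\langle|\theta-\bar\theta|^2\rangle/\rho$. The class frequency of item $j$, set to zero if there is no observation, has mean squared error at most $C\rho E(1+N_k^1+N_k^0)^{-1}\le C\rho/(n\pi_j)$. Thus $\Delta_{k\ell}(u)\le CJ/n$.

With $\gamma(x)=-\log(1-x)-x\ge0$, the definition reads
$$
\mathcal C_{k\ell}(u)=\langle\phi_u(\bar\theta_k,\bar\theta_\ell)\rangle+\sum_j\gamma\{\pi_j\phi_u(\theta_{kj},\theta_{\ell j})\}.\tag{6}
$$
Taking $u=1/2$ gives $Q_{k\ell}\le C\mathcal C_{k\ell}$. The bound $\phi_u\le\min(C\rho,1-\epsilon_0)$ gives $\mathcal C_{k\ell}\le C\bar D$.

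Finally, let $\alpha'_k$ be the class proportions among the other $n-1$ subjects, and take $t=(N_k^1/\alpha_k'-N_\ell^1/\alpha_\ell')/(1+\rho N)$. For item $j$,
$$
E(t\mid N)=(q_{kj}-q_{\ell j})\frac{\rho N}{1+\rho N},\qquad E(t^2\mid N)\le\frac{C\rho N}{1+\rho N}.
$$
Jensen's inequality, applied directly and after size-biasing, gives $E\{\rho N/(1+\rho N)\}\asymp\min(1,n\lambda_j)$. By A4, $\langle(\bar\theta_k-\bar\theta_\ell)t\rangle=\langle(\theta_k-\theta_\ell)t\rangle\ge cD$, while $\langle t^2\rangle\le CD/\rho$. Cauchy–Schwarz yields $Q_{k\ell}\ge cD$. ∎

## Appendix B Proofs of the recovery theorems

Except in Section B.3, we assume A1–A4, $J\le n^{1+o(1)}$ and $\bar D=O(B^2)$. A quantity is *negligible* if it is $O(M^{-c})$ for some fixed $c>0$. Multiplication by a fixed power of $B$ preserves negligibility, and $n^{-c}M^C$ is negligible. Put $U_{ij}=V_{ij}+\rho\Omega_{ij}$, so that $0\le U_{ij}\le2$ and $EU_{ij}\asymp\lambda_j$.

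### B.1 Pooled profiles

Let $n-|T|\le n/M$. Form pools on $T$ with the true labels, with $\widehat\rho=\rho$, and with any fixed offset. Bernstein's inequality gives the following for each column, outside probability $o(n^{-10})$.

- **(F1)** If the column is light, then $n\lambda_j\le CM$ and $\sum_{i\le n}U_{ij}\le CM$.
- **(F2)** If it is heavy, then $n\lambda_j\ge cM$, each class has at least $cn\pi_j$ observations in $T$, and each class frequency is within $\rho M^{-1/3}$ of $\theta_{kj}$.

Call an item *compatible* with a pool if its column falls in that pool with probability at least $n^{-10}$. Such an item has $n\lambda_j\le CM$. The probability of a column $y$ on $T$ is
$$
P_j^T(y)=\pi_j^N(1-\pi_j)^{|T|-N}\prod_k\theta_{kj}^{N_k^1}(1-\theta_{kj})^{N_k^0}.
$$

- **(F3)** If $y,y'$ lie in one pool and $j,j'$ are compatible with it, then $P^T_j(y)P^T_{j'}(y')=e^{O(1/M)}P^T_j(y')P^T_{j'}(y)$.

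To see this, note that the $N_k^1$ agree and the $N_k^0$ differ by at most $1/(M\rho)$. If the values of $N$ differ, they differ by at most $n^{1/4}$ and are at least $n^{3/4}$ from $0$ and $|T|$. Compatibility and Bernstein's inequality then give $|\operatorname{logit}\pi_j-\operatorname{logit}\pi_{j'}|\le Cn^{-3/8}\sqrt{\log n}$, which proves (F3).

Define $\bar\theta_j^T$ to be $\theta_j=(\theta_{kj})_k$ if column $j$ is heavy, and the posterior mean given its pool if it is light.

**Lemma 1 (pooling loses little).** If $i\notin T$, then $\langle|\bar\theta^T-\bar\theta^{(i)}|\rangle$ is negligible. The same holds if the posterior mean for light columns is taken given the pool and any further function of $Y^{(i)}$.

*Proof.* Let $W$ be the pool of a light column, or the whole column on $T$ if it is heavy. We simulate $Y^{(i)}$ from $W$ without knowing the item. For a pool, draw the column on $T$ from the conditional law of one fixed compatible item, if there is one. By (F3), the total variation error is $O(1/M)$.

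Generate the remaining cells one at a time by Laplace's add-one rule within each class. After $t$ observations from a law $(p_w)$ on three symbols, with counts $t_w$, its expected Kullback–Leibler loss is at most
$$
\log E\sum_wp_w^2\frac{t+3}{t_w+1}\le\log\frac{t+3}{t+1}.
$$
Here $t\ge cn$, and at most $n/M$ cells are generated. The chain rule and Pinsker's inequality give total variation error $O(M^{-1/2})$ for every item.

Apply the posterior-mean function of $Y^{(i)}$ to the simulated column. Since squared errors are $O(\rho^2)$, the Bayes risks given $W$ and given $Y^{(i)}$ differ by at most $C\rho^2M^{-1/2}\langle1\rangle$. By Pythagoras, this bounds the squared distance between the two posterior means. Enlarging $W$ can only reduce that distance.

On heavy columns, compare $\bar\theta^{(i)}$ with the class frequencies projected onto $[\rho q_-,\rho q_+]$. By (F2), its risk there is at most $C\rho^2M^{-2/3}\langle1\rangle$. Since $\rho\langle1\rangle=\bar D$, Cauchy–Schwarz gives the bound $C\bar DM^{-1/4}$. ∎

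For any $z\in\mathcal Z_n^+$ and any $i$, we can choose $T\not\ni i$ with class sizes $n_k-\lceil n^{2/3}\rceil-1$. The law of $\bar\theta^T$ is then the same for all $z$ and $i$. Since $\phi_u$ has bounded gradient, Lemma 1 gives, uniformly in $u$,
$$
\mathcal C_{k\ell}(u)=\mathcal C_{\ell k}(1-u)+o(1),\quad\text{and }\mathcal C_{k\ell}(u)\text{ varies by }o(1)\text{ over }\mathcal Z_n^+.\tag{7}
$$

### B.2 Scores of one subject

Write $\Lambda_i=(\Lambda_{i\ell})_{\ell\ne z_i}=\sum_j\xi_{ij}$. The vector $\xi_{ij}$ depends only on column $j$, and $|\xi_{ij}|\le CU_{ij}$. An exponential tilt of bounded order therefore keeps the columns independent and changes the law of each by a density bounded above and below. Put
$$
\eta_{ij}=\lambda_j^2\ \text{ if }\lambda_j\le n^{-1/2},\qquad \eta_{ij}=\pi_jE|\bar\theta_j^{(i)}-\theta_j|\ \text{ otherwise}.
$$
By (F1) and Lemma 1, $\sum_j\eta_{ij}$ is negligible.

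The next lemma uses the tilting argument of Bahadur and Ranga Rao (1960); see Zhou and Li (2020) for a version in community detection.

**Lemma 2 (tails).** Let $z_i=k\neq\ell$ and $p_{k\ell}=e^{-\mathcal C_{k\ell}}/\sqrt{1+\mathcal C_{k\ell}}$. Uniformly in $u\in[0,1]$,
$$
\psi(u):=-\log Ee^{u\Lambda_{i\ell}}=\mathcal C_{k\ell}(u)+o(1).
$$
For all $t\ge0$, $P(\Lambda_{i\ell}\ge-t)\le Ce^tp_{k\ell}$. There is a constant $t_0\ge0$ with $P(\Lambda_{i\ell}\ge-t_0)\ge cp_{k\ell}$. For each fixed $t$, $P(\Lambda_{i\ell}\ge t)\ge c_tp_{k\ell}$ once $\mathcal C_{k\ell}$ is large enough.

*Proof.* Write the exponential moment of column $j$ as $1-x_j$, where
$$
x_j=\pi_jE\Big[1-\theta_{kj}\Big(\frac{\bar\theta_{\ell j}}{\bar\theta_{kj}}\Big)^u-(1-\theta_{kj})\Big(\frac{1-\bar\theta_{\ell j}}{1-\bar\theta_{kj}}\Big)^u\Big].
$$
The bracket is affine in $\theta_{kj}$, so $\sum_jx_j=\langle\phi_u(\bar\theta_k,\bar\theta_\ell)\rangle$. Also $|\gamma(x_j)-\gamma\{\pi_j\phi_u(\theta_{kj},\theta_{\ell j})\}|\le C\eta_{ij}$. The first claim follows from (6).

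Let $u=u_{k\ell}$ maximize $\psi$ on $[0,1]$, and let $\sigma^2=-\psi''(u)$. Suppose first that $\mathcal C_{k\ell}\ge1$. As $\psi(0)=0$ and $\psi(1)=o(1)$, the maximizer is interior. The bounded column densities give $-\psi''\asymp\sigma^2$ throughout $[0,1]$. Taylor's formula yields $\mathcal C_{k\ell}\asymp u^2\sigma^2\asymp(1-u)^2\sigma^2$. Hence $c\le u\le1-c$ and $\sigma^2\asymp\mathcal C_{k\ell}$.

Under the law $\widetilde P$ tilted by $e^{u\Lambda_{i\ell}}$, the score has mean zero, variance $\sigma^2$ and bounded independent summands. By the Berry–Esseen theorem, its distribution function is within $C/\sigma$ of that of $N(0,\sigma^2)$. Each unit interval thus has probability at most $C/\sigma$. Each interval in $[-\sigma,\sigma]$ of sufficiently large constant length has probability at least $c/\sigma$. Substitute these bounds into
$$
P(\Lambda_{i\ell}\ge t)=e^{-\psi(u)}\widetilde E[e^{-u\Lambda_{i\ell}};\Lambda_{i\ell}\ge t].
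$$
This proves the tail estimates when $\mathcal C_{k\ell}$ exceeds a large constant. Otherwise the upper bound is trivial. In that case $E\Lambda_{i\ell}=-\langle\mathrm{KL}(\bar\theta_k\|\bar\theta_\ell)\rangle$ and $\operatorname{Var}\Lambda_{i\ell}$ are both $O(Q_{k\ell})=O(1)$, and Chebyshev's inequality supplies $t_0$. ∎

Put $\mathcal E_i(x)=\sum_{\ell\ne z_i}\exp(u_{z_i\ell}x_\ell)$, so that $E\mathcal E_i(\Lambda_i)\le Ce^{-\mathcal C_*}$. Call a function $f_i\ge0$ *admissible* if
$$
f_i\le C\mathcal E_i,\qquad|f_i(x+h)-f_i(x)|\le C(\log n)\,\mathcal E_i(x)\,(e^{|h|}-1).\tag{8}
$$
The conditional probability of ambiguity in the proof of Theorem 3(b) is a ramp function of one coordinate, and is admissible. So is the conditional error probability of (2) given $\Lambda_i=x$. Indeed, its derivative in $x_\ell$ is $\delta^{-1}E[\zeta_{i\ell};\text{error}]$, and the error indicator is at most $Ce^{2\delta|\zeta_i|}\mathcal E_i(x)$.

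**Lemma 3 (perturbation).** Let $i\notin T$. Let an array $g$ and an event $\mathcal G$ be determined by the rows other than $i$. Suppose that $g$ lies in the projection interval of Algorithm 1, and that $\sum_j\pi_j|g_j-\bar\theta_j^T|\le M^{-1/4}$ on $\mathcal G$. Then
$$
E\big[\mathcal E_i(\Lambda_i)\,(e^{|\Lambda_i(g)-\Lambda_i|}-1);\mathcal G\big]=O(M^{-c}e^{-\mathcal C_*}).
$$

*Proof.* Let $R_j'$ be the size of the change in the contribution of column $j$ when $\bar\theta^{(i)}$ is replaced by $\bar\theta^T$. Define $R_j''$ likewise for the change from $\bar\theta^T$ to $g$, and let $R',R''$ be the sums over $j$. Then
$$
e^{R_j'}-1\le CU_{ij}|\bar\theta^T_j-\bar\theta^{(i)}_j|/\rho,\qquad e^{R_j''}-1\le B^CU_{ij}|g_j-\bar\theta_j^T|/\rho .
$$
Fix $\ell$ and $u=u_{z_i\ell}$. By independence of the columns,
$$
Ee^{u\Lambda_{i\ell}+R'}\le Ee^{u\Lambda_{i\ell}}\exp\{C\langle|\bar\theta^T-\bar\theta^{(i)}|\rangle\}.
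$$
Given the other rows, the cells of row $i$ are independent. On $\mathcal G$, inserting the further factor $e^{R''}$ therefore multiplies the conditional expectation by at most $\exp(B^CM^{-1/4})$. Both multipliers are one plus a negligible quantity. Subtract $E[e^{u\Lambda_{i\ell}};\mathcal G]$ and sum over $\ell$. ∎

Take $g=\bar\theta^T$ with the set $T$ used for (7). By (8), the error probability of (2) for a subject of a given class varies by $O(M^{-c}e^{-\mathcal C_*})$ over $\mathcal Z_n^+$. If $\tau_n$ is bounded, $\nu_n$ consequently varies by $o(1)$.

### B.3 Proof of Theorem 1

Condition on a split in which every part has at least $cn$ subjects of each class. Fix a part, of size $m$. Put $d_j=n\lambda_j$, $h_j=E(2+S_j)^{-1}$ and
$$
\Gamma_{k\ell}=m\sum_j\pi_j^2\theta_{kj}\theta_{\ell j}h_j,\qquad\bar A_{ii'}=\Gamma_{z_iz_{i'}}/m .
$$
For a sum $S$ of independent Bernoulli variables,
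$$
E(2+S)^{-2}\le\int_0^1(1-t)Et^S\,dt\le\int_0^1(1-t)e^{-(1-t)ES}\,dt\le C(1+ES)^{-2}.\tag{9}
$$
Hence $h_j\asymp(1+d_j)^{-1}$, and deleting one or two rows changes $h_j$ by a factor $1+O(1/n)$. It follows that $\Gamma_{k\ell}\le CD$, that $\Gamma_{kk}+\Gamma_{\ell\ell}-2\Gamma_{k\ell}\ge cD$ for $k\neq\ell$ by A4, and that $\sum_{i,i'}|EA_{ii'}-\bar A_{ii'}|\le CD$.

Fix sign vectors $x,y$. The contribution of column $j$ to $x^\top Ay$ changes by at most 3 when one entry is flipped. Its Doob martingale therefore bounds its centered log moment generating function by $Ct^2d_j$ for $|t|\le1$. The contribution is also at most $S_j\mathbf 1\{S_j\ge2\}$ in absolute value, which gives the bound $Ct^2d_j^2$ when $d_j\le1$. The total over columns is at most $Ct^2nD$. Taking $t=D^{-1/2}$ and maximizing over the $4^m$ sign pairs gives
$$
E\|A-\bar A\|_{\infty\to1}\le Cm\sqrt D+CD,\qquad\text{where }\|H\|_{\infty\to1}=\max_{x,y}x^\top Hy .
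$$

Following Guédon and Vershynin (2016), we use Grothendieck's inequality: $|\operatorname{tr}(HZ)|\le2\|H\|_{\infty\to1}\max_iZ_{ii}$ for positive semidefinite $Z$. Let $\widehat Z$ be the solution, and let $Z^*$ be the feasible matrix that averages within true classes. Then
$$
\frac{cD}m\sum_{z_i\ne z_{i'}}\widehat Z_{ii'}\le\frac12\sum_{i,i'}\widehat Z_{ii'}(\bar A_{ii}+\bar A_{i'i'}-2\bar A_{ii'})=\operatorname{tr}\{\bar A(Z^*-\widehat Z)\}=o_P(D).
$$
The eigenvalues of $\widehat Z$ lie in $[0,1]$, so $\|\widehat Z\|_F^2\le K$ and
$$
\|\widehat Z-Z^*\|_F^2\le2K-2\operatorname{tr}(\widehat ZZ^*)\le\frac Cm\sum_{z_i\ne z_{i'}}\widehat Z_{ii'}=o_P(1).
$$
Taking the most accurate row of each class as a center shows that the rounding cost is $o_P(1)$. Distinct rows of $Z^*$ are at distance at least $\sqrt{2/m}$. All but $o_P(m)$ subjects are assigned to a center within one third of this distance of their true row. Each class needs its own such center, so the groups $G_k$ have $o_P(m)$ errors after renaming.

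The second term of (3) is now $\Gamma_{kk}/2+o_P(D)$. For a new subject of class $\ell$, the conditional mean of the first term is the average over $i\in G_k$ of $m\sum_j\pi_j\theta_{\ell j}V_{ij}/(1+S_j)$. Each of these variables has mean $\Gamma_{z_i\ell}+O(D/n)$ and, by (9), variance $O(D)$. Their absolute deviations sum to $o_P(mD)$, so the average is $\Gamma_{k\ell}+o_P(D)$.

With probability tending to one, the true class therefore leads every other class by $cD$ in conditional mean. The coefficients of the $V_j$ in (3) are bounded, and the conditional variances are $O(D)$. Bernstein's inequality bounds the conditional error probability by $Ce^{-cD}$. Markov's inequality completes the proof. ∎

### B.4 Proof of Theorem 2

Condition on a split in which each fold has at least $cn/M$ subjects of each class. With probability tending to one, $\widehat\rho$ belongs to a deterministic set of boundedly many values comparable to $\rho$. By a union bound we may fix its value. We rename that value $\rho$, which changes only constants.

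Rename the output of each initial classifier as in Theorem 1. On the event of that theorem, this agrees with Step 2 up to one global permutation. Applying the permutation to the coordinates of the $\zeta_i$ preserves their law. The estimates used for fold $F$ are now functions of the offset and the rows outside $F$. We show that, with probability tending to one, all the events
$$
\mathcal G_F=\Big\{\sum_j\pi_j|\widehat\theta_j-\bar\theta^T_j|+|\widehat\alpha-\alpha|\le M^{-1/4}\Big\}
$$
hold.

We may assume (F1) and (F2) for all columns and folds, and $\sum_jU_{ij}\le CB^2$ for all $i$. By Theorem 1, the set $\mathcal B$ of mislabeled subjects outside $F$ then satisfies $\sum_{i\in\mathcal B}\sum_jU_{ij}\le n^{1-c}$. Also $|\widehat\alpha-\alpha|\le C/M$.

Let $\operatorname{proj}$ be the projection in Step 4. For $\vartheta$ in its range and $w,\widehat w,\widehat v\ge0$,
$$
w\,|\operatorname{proj}(\widehat v/\widehat w)-\vartheta|\le B\rho|w-\widehat w|+|\widehat v-\vartheta\widehat w|.\tag{10}
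$$

*Heavy columns.* Apply (10) with $\vartheta=\theta_{kj}$ and $w$ the true number of class-$k$ observations in $T$. By (F2),
$$
\pi_j|\widehat\theta_{kj}-\theta_{kj}|\le\lambda_jM^{-1/3}+CBn^{-1}\sum_{i\in\mathcal B}U_{ij}.
$$
The sum over heavy columns is $o(M^{-1/4})$.

*Light columns.* Fix $k$, and let $m_k\ge cn/M$ be the size of class $k$ in $F'$. First suppose that all labels are correct. For each pool, let $w$ be the sum of $\pi_j$ over its columns, and let $\vartheta$ be its posterior mean. Let $\widehat w$ and $\widehat v$ be its numbers of class-$k$ observations and ones in $F'$, divided by $m_k$.

Both $\rho(w-\widehat w)$ and $\widehat v-\vartheta\widehat w$ are sums of independent column contributions with total mean zero. Their variances, summed over pools, are at most
$$
C\sum_jP(j\text{ is light})(\lambda_j^2+\lambda_j/m_k)\le n^{-1+o(1)}.
$$
There are at most $n^{3/4+o(1)}$ pools. By Cauchy–Schwarz, the sum of the right sides of (10) has expectation at most $n^{-1/8+o(1)}$.

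Now restore the initial labels. Given the data, column $j$ changes pool with probability at most $2M\sum_{i\in\mathcal B}U_{ij}$ over the offset. The expected number of changes is thus at most $2Mn^{1-c}$. By (F1), a changed column has $\pi_j|\widehat\theta_j-\bar\theta_j^T|\le CBM/n$, and it moves $\widehat v$ and $\rho\widehat w$ by at most $CM/m_k$. Mislabeled subjects in $F'$ move these sums by at most $Cn^{1-c}/m_k$ in total. All these effects are polynomially small in $n$. Markov's inequality and a union bound over the $3M$ folds establish the events $\mathcal G_F$.

*Comparison with the reference rule.* For $i\in F$, let $f_i$ be the conditional error probability of (2). On $\mathcal G_F$, the fitted score differences are within $R=|\Lambda_i(\widehat\theta)-\Lambda_i|+CM^{-1/4}$ of those of (2). Given the data and the offset, the two error indicators differ with probability at most $f_i(\Lambda_i+R\mathbf 1)-f_i(\Lambda_i-R\mathbf 1)$. By (8) and Lemma 3, the expectation of this difference on $\mathcal G_F$ is $O(M^{-c}e^{-\mathcal C_*})$. The sum over subjects tends to zero. ∎

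### B.5 Estimates for the proof of Theorem 3

**Lemma 4 (asymptotic independence).** For a set $I$ of a fixed number $r$ of subjects and admissible functions $f_i$,
$$
E\prod_{i\in I}f_i(\Lambda_i)=\prod_{i\in I}Ef_i(\Lambda_i)+O(M^{-c}e^{-r\mathcal C_*}),\qquad E\prod_{i\in I}\mathcal E_i(\Lambda_i)=O(e^{-r\mathcal C_*}).
$$

*Proof.* We use Lindeberg's replacement method. One column at a time, replace $(\xi_{ij})_{i\in I}$ by independent vectors with the same marginals. Let $x_i$ be the contribution of the other columns, and put $\eta_j=\sum_{i\in I}\eta_{ij}$. Given the $x_i$, the replacement changes the expectation by at most
$$
C(\log n)^r\eta_j\prod_i\mathcal E_i(x_i).\tag{11}
$$

If $\lambda_j\le n^{-1/2}$, expand the product in the increments $f_i(x_i+\xi_{ij})-f_i(x_i)$. Terms with at most one increment keep their expectation. Each increment is bounded by $C(\log n)\mathcal E_i(x_i)U_{ij}$, and the $U_{ij}$ are independent, so the remaining terms carry a factor $\lambda_j^2$. If $\lambda_j>n^{-1/2}$, both versions can be coupled within $L^1$ distance $C\eta_j$ of the vectors computed from the true $\theta_j$, which are independent across $i$. This proves (11).

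The same argument shows that a replacement changes each joint exponential moment of column $j$ by a factor $1+O(\eta_j)$. These moments are bounded below, and $\sum_j\eta_j$ is negligible. By Lemma 2, $E\prod_i\mathcal E_i=O(e^{-r\mathcal C_*})$ at every stage, with or without column $j$. Summing (11) over $j$ finishes the proof. ∎

The shuffled columns are dependent, and their likelihood is a permanent. The last lemma compares it with the leave-one-out scores on the relevant rare events.

**Lemma 5 (likelihood ratios).** Let $z'$ differ from $z$ exactly on a set $I$ of $r\le2$ subjects. Let $\mathcal R$ be the likelihood ratio of $z'$ to $z$ when the columns are listed in uniformly random order, and put $\Lambda=\sum_{i\in I}\Lambda_{iz_i'}$. For some $c>0$ and every fixed $t$,
$$
P_z\Big\{\min_{i\in I}\Lambda_{iz_i'}\ge-t,\ \log\mathcal R<\Lambda-M^{-c}\Big\}=O(M^{-c}e^{-r\mathcal C_*}).
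$$

*Proof.* Let $\widetilde P$ be the tilt of $P_z$ by $\exp(\sum_{i\in I}u_{z_iz_i'}\Lambda_{iz_i'})$. Its normalizer is $O(e^{-r\mathcal C_*})$ by Lemma 4. It suffices to show that $\widetilde P(\log\mathcal R<\Lambda-M^{-c})$ is negligible. Under $\widetilde P$ the unshuffled columns are independent, and column $j$ has density
$$
\exp\Big\{O\Big(\lambda_j+\sum_{i\in I}U_{ij}\Big)\Big\}\tag{12}
$$
relative to its original law. We discard events of negligible $\widetilde P$-probability as we proceed.

*A more informative experiment.* Put $\bar\rho=\min(1,M^{1/2}\rho)$. In the rows of $I$, mark every observed one, and mark each observed zero independently with probability $(\bar\rho-\theta_{z_ij})/(1-\theta_{z_ij})$. A cell is then marked with probability $\pi_j\bar\rho$, whatever its label. A marked response is $\operatorname{Ber}(\theta_{z_ij}/\bar\rho)$.

Form pools on $T=I^c$. Call a pool *low* if its interval for $N$ starts at or below $n/2$, and *high* otherwise. A light column with exactly one mark is a *query*. A light column with no mark is a *decoy* if its cells in $I$ are all missing, for a low pool, or all observed, for a high pool.

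Reveal the marks, and reveal the item behind every column that is neither a query nor a decoy. For each pool, reveal only the set $\mathcal J$ of items behind its queries and decoys. Apart from the marked responses, these data have the same law under $z$ and $z'$. Their likelihood ratio $\mathcal R^+$ is thus the ratio of the conditional probabilities of the marked responses. It factors over the pools and the revealed columns.

We may assume that every light column comes from an item compatible with its pool. We may also assume that there are at most $M^{3/4}$ marks, since their mean number is $O(M^{1/2}\bar D)$. Finally, we may assume that no light column has two marks, since by (F1) the mean number of such columns is at most $n^{-1+o(1)}$.

*The items behind the queries.* Fix a pool with $s$ queries. Let $b_j=(1-\pi_j)^r$ for a low pool and $b_j=\pi_j^r$ for a high pool. Compatibility gives $b_j\ge c$. If query $v$ has $a_v\ge1$ observed cells in $I$, put
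$$
o_v(j)=\pi_j^{a_v}(1-\pi_j)^{r-a_v}/b_j\le\bar o:=CM/(n\rho).
$$
Condition on all revealed data except the marked responses. An assignment $v\mapsto j_v$ of $\mathcal J$ to the queries and decoys has probability proportional to
$$
\prod_{\text{all }v}P^T_{j_v}(y_v)\prod_{\text{queries }v}o_v(j_v),
$$
because $\prod_{j\in\mathcal J}b_j$ is constant. Any two ordered lists of $s$ distinct items are related by a product of at most $s$ transpositions. Composing with this permutation is a bijection between the assignments extending the two lists. By (F3), it changes the first product by a factor $e^{O(s/M)}$. Up to that factor, the queried items therefore have law proportional to $\prod_vo_v(j_v)$ on distinct tuples.

*Averages within a pool.* For a pool $\kappa$ and a value $a$ of $a_v$, set
$$
w_{\kappa a}=\sum_jP(\text{column }j\text{ falls in }\kappa)\,\pi_j^a(1-\pi_j)^{r-a}.
$$
A query of this type occurs with probability at most $C\bar\rho w_{\kappa a}$. The types with $w_{\kappa a}\le n^{1/8}\bar o$ thus have total probability at most $n^{-1/8+o(1)}$, and we discard them.

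For the other types, consider the sums of $o_v(j)$ and $o_v(j)\theta_{kj}$ over the decoys. A compatible item is a decoy in $\kappa$ with $\widetilde P$-probability
$$
\{1+O(M^2/n)\}\,b_j\,P(\text{column }j\text{ falls in }\kappa).
$$
This follows from (12), using $\rho\le2M/n$ in a high pool. By Bernstein's inequality, the two sums are within relative error $O(n^{-1/20})$ of $w_{\kappa a}$ and of its $\theta_{kj}$-weighted version, simultaneously for all these types. Incompatible items contribute at most $n^{-8}$ to $w_{\kappa a}$, and the queries add at most $M^{3/4}\bar o$ to the first sum. Neither affects this estimate.

Each normalized weight on $\mathcal J$ is now $O(n^{-1/8})$. This stays true after multiplying by the probability of a marked response, which varies between items by a bounded factor. Dropping the requirement that the queried items be distinct therefore costs a factor $1+O(s^2n^{-1/8})$.

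Let $g^{(i)}_j=\theta_j$ on heavy columns. On light columns, let $g_j^{(i)}$ be the posterior mean given the pool and the observation indicators in $I\setminus\{i\}$. For a query marked in row $i$, this is exactly the ratio of the two population sums above. Since there are at most $M^{3/4}$ marks, all the approximation errors sum to a negligible quantity. Thus, up to a negligible error, $\log\mathcal R^+$ is the log likelihood ratio for independent marked responses with success probabilities $g^{(i)}_{kj}/\bar\rho$.

*Removing the marks.* We compare this log likelihood ratio with $\sum_{i\in I}\Lambda_{iz_i'}(g^{(i)})$. They coincide if $\bar\rho=1$, so assume $\bar\rho=M^{1/2}\rho<1$. Observed ones contribute equally to both. For $k=z_i$ and $\ell=z_i'$, an observed zero contributes
$$
\log\frac{1-g_\ell}{1-g_k}=(g_k-g_\ell)\{1+O(M^{-1/2})\}
$$
to the score. It is marked with probability $\bar\rho\{1+O(M^{-1/2})\}$, and then contributes
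$$
\log\frac{\bar\rho-g_\ell}{\bar\rho-g_k}=\frac{g_k-g_\ell}{\bar\rho}\{1+O(M^{-1/2})\}
$$
to the log likelihood ratio. Given the unshuffled data, the marks are independent. The difference between the two sums therefore has conditional mean and variance $O(M^{-1/2}\rho\sum_{i\in I,j}\Omega_{ij})$, whose expectation is negligible.

By (12) and Lemma 1, $\widetilde E|\Lambda_i(g^{(i)})-\Lambda_i|$ is negligible too. Hence the event $\mathcal G=\{\log\mathcal R^+\ge\Lambda-M^{-c}\}$ has a complement of negligible $\widetilde P$-probability, for some $c>0$.

Finally, $\Lambda$ and the tilting density are functions of the shuffled data $\mathcal D$. Therefore
$$
\mathcal R=E_z(\mathcal R^+\mid\mathcal D)=\widetilde E(\mathcal R^+\mid\mathcal D)\ge e^{\Lambda-M^{-c}}\,\widetilde P(\mathcal G\mid\mathcal D).
$$
Markov's inequality for $\widetilde P(\mathcal G^c\mid\mathcal D)$ proves the lemma with a smaller $c$. ∎

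## Appendix C Proofs of the corollaries

### C.1 Proof of Corollary 1

Proposition 1 gives $0\le C_*^{\rm obs}-\mathcal C_*\le CJ/n$. The criteria in (i) and (ii) follow from Theorem 3. For a known ordering, repeat the proof of Theorem 3(b) with $\theta$ in place of $\bar\theta^{(i)}$ and $C^{\rm obs}$ in place of $\mathcal C$. The proof of Lemma 2 is unchanged. Lemmas 4 and 5 hold exactly, because the scores are independent across subjects and are the true log likelihood ratios.

For (iii), take two balanced classes, $\pi_j=\pi_0$, $\theta_{2j}=1/4$ and $\theta_{1j}=3/4+(-1)^j/(8\sqrt{1+n\pi_0})$. Then $C^{\rm obs}_{12}(u)\asymp u(1-u)J\pi_0$. By continuity, choose $\pi_0$ so that the left side of (5) equals $\sqrt{J/n}$. This forces $n\pi_0\ge c$.

The column laws of the two item types have bounded Kullback–Leibler divergence. Le Cam's two-point bound gives $\langle(\theta_1-\bar\theta_1)^2\rangle\ge cJ\pi_0/(1+n\pi_0)\ge cJ/n$. Since $\bar\theta_2=\theta_2$, strong convexity in the first coordinate yields
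$$
\Delta_{12}(u)\ge cu(1-u)J/n\ge c\,(J/n)\,C_{12}^{\rm obs}(u)/C_*^{\rm obs}.
$$
Thus $\tau_n\le\sqrt{J/n}-cJ/n\to-\infty$. ∎

### C.2 Proof of Corollary 2

Take a subject of class 1. The functions $\psi$ of Lemma 2 and $\mathcal C_{12}$ differ by $o(1)$, and $-\psi''\asymp\log n$. Both have third derivative $O(\log n)$, by boundedness of the summands for $\psi$ and by (6) for $\mathcal C_{12}$. Their maximizers therefore differ by $o(1)$. Comparing second differences shows that the ratio of their curvatures there tends to one.

Under the tilt, condition on $Y_j^{(i)}$ and $\Omega_{ij}=1$. The contribution of column $j$ takes two values, with probabilities of orders $\rho$ and $1$, and they differ by $\operatorname{logit}\bar\theta_{2j}-\operatorname{logit}\bar\theta_{1j}$. The hypothesis then gives $|\widetilde Ee^{\mathrm it\Lambda_{i2}}|\le n^{-c}$ on each $\mathcal T$. Near zero, boundedness of the summands gives the bound $e^{-ct^2\sigma^2}$. The central limit theorem and Fourier inversion against functions with compactly supported transforms, as in Stone (1965), give
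$$
\sigma\sqrt{2\pi}\,\widetilde P(x\le\Lambda_{i2}\le y)\to y-x\qquad\text{for fixed }x<y .
$$
With the unit-interval bound in Lemma 2, this yields $P(\Lambda_{i2}>b)\sim e^{-\mathcal C_*-ub}/(u\sigma\sqrt{2\pi})$, locally uniformly in $b$. The vanishing noise in (2) does not change this limit.

Taking $b=\log(\alpha_1/\alpha_2)$, class 1 contributes asymptotically $n\alpha_1^{1-u}\alpha_2^ue^{-\mathcal C_*}/(u\sigma\sqrt{2\pi})$ to $\nu_n$. By (7), class 2 contributes the same expression with $1-u$ in the denominator. Adding the two proves the formula. ∎

### C.3 Proof of Corollary 3

Among the other $n-1$ subjects, let $N_+'$ count the ones in class 1 and the zeros in class 2. Let $N_-'$ count the remaining observed responses. Bayes' formula gives $\bar\theta_1=1-\bar\theta_2=(1+\varepsilon v)/2$, where $v=\tanh\{(N_+'-N_-')\operatorname{artanh}\varepsilon\}$. Every term of (6) is largest at $u=1/2$, so
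$$
\mathcal C_*=J\pi_0E\big(1-\sqrt{1-\varepsilon^2v^2}\big)+O(J\pi_0^2).
$$
Since $v=0$ for an empty column, $\mathcal C_*\le CD$. By Proposition 1, $\mathcal C_*\asymp D$. Also $J\pi_0H_\varepsilon(n\pi_0)\asymp D$, because $H_\varepsilon(d)\asymp P(N_+\ne N_-)\asymp\min(1,d)$.

Hence $\tau_n\to\infty$ implies A5, and the two criteria can differ only along subsequences with $D\asymp\log n$. There $J\pi_0=O(B)$ and $\pi_0=O(B/n)$. Replacing the multinomial counts by Poisson counts costs $O(n\pi_0^2+\pi_0)$ in total variation. Thus $\mathcal C_*=J\pi_0H_\varepsilon(n\pi_0)+o(1)$, and Theorem 3 applies. ∎
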